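# The Number of Constraints in Ordinary Convex Programs That Describe a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent convex program with faithfully convex data, in particular with analytic data, has no duality gap. We determine how many constraints of these kinds are needed to describe a polytope exactly, with any number of auxiliary variables. If every two facets meet, analytic constraints save nothing over linear ones, and the least number of faithfully convex constraints equals the rectangle covering number. Consequently, exact descriptions of the perfect matching and traveling salesman polytopes need exponentially many analytic convex constraints. For matchings and convex polynomials of degree at most $d$, the bound persists when the odd-set inequalities may be violated by a small constant times $d^{-4}$.

Let $P$ be a polytope of positive dimension, let $f_1,\dots,f_m$ be finite convex functions on $R^N$, and put

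$$Q=\{z\in R^N\mid f_1(z)\le 0,\dots,f_m(z)\le 0\}. \tag{1}$$

We call (1) a *formulation* of $P$ if $\pi(Q)=P$ for some affine mapping $\pi$. A formulation turns linear minimization over $P$ into an ordinary convex program with $m$ Lagrange multipliers. No limit is placed on $N$. Linear equations are not counted, since they can be eliminated.

A convex function is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line through that segment. Analytic convex functions have this property. Rockafellar (Ref. 1) proved that consistent programs with faithfully convex data have no duality gap. The reach of his theorem depends on what such programs can express, and with how many constraints. In particular, one would like to know whether they can describe concisely the polytopes that linear programs cannot.

The linear case is well understood. For each facet $F$ of $P$, choose an affine function $s_F$ that vanishes on $F$ and is positive on the rest of $P$. The *slack matrix*

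$$S(v,F)=s_F(v) \tag{2}$$

has a row for each vertex and a column for each facet. Yannakakis (Ref. 2) showed that the least number $\operatorname{lin}(P)$ of affine constraints is the least number of nonnegative matrices of rank one with sum $S$. A lower bound is the *rectangle covering number* $\operatorname{rc}(P)$. This is the least number of rectangles (products of a set of rows and a set of columns) whose union is the set of positive entries of $S$. Fiorini, Massar, Pokutta, Tiwary, and de Wolf (Ref. 3) showed that it is $2^{\Omega(n)}$ for the cut polytope on $n$ nodes.

For even $n$, let $P_n$ be the convex hull of the incidence vectors of the perfect matchings on $n$ nodes. By Edmonds' theorem (Ref. 4), it is given by the degree equations, the inequalities $x_e\ge0$, and the odd-set inequalities

$$s_U(x)=\sum_{e\in\delta(U)}x_e-1\ge0,\qquad |U|\text{ odd}, \tag{3}$$

where $\delta(U)$ is the set of edges leaving $U$. Rothvoss (Ref. 5) proved that $\operatorname{lin}(P_n)=2^{\Omega(n)}$. This bound also holds for close linear approximations (Refs. 5–6).

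Work on nonlinear formulations has mostly concerned cones (see Ref. 7). Gouveia, Parrilo, and Thomas (Ref. 8) extended Yannakakis' factorization to a prescribed cone. Lee, Raghavendra, and Steurer (Ref. 9) bounded from below the order of the matrices in semidefinite formulations. Linear bounds can be transferred to quadratic constraints through the approximation of Ben-Tal and Nemirovski (Ref. 10), whose cost grows with the dimension. Closest in spirit to what follows is the work of Saunderson (Ref. 11), whose obstructions depend on the facial structure of the cones and not on their dimensions.

Here we count only constraints, and allow the functions and the dimension to be chosen freely. Let $\operatorname{pol}(P)$, $\operatorname{an}(P)$, and $\operatorname{fc}(P)$ be the least $m$ in a formulation by convex polynomials, analytic convex functions, and faithfully convex functions, respectively. Let $\operatorname{sm}(P)$ be the least $m$ for differentiable convex functions that are all negative at some common point (Slater's condition). These numbers are governed by two properties of a nonnegative matrix.

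*Row property:* two rows that vanish in the same nonzero column are equal.

*Column property:* two nonzero columns that vanish in the same row are proportional.

**Theorem 1.** Consider the decompositions $S=A_1+\dots+A_m$ of the slack matrix of $P$ into nonnegative matrices.

(a) The least $m$ for which all $A_i$ have the row property is $\operatorname{fc}(P)$.

(b) The least $m$ for which all $A_i$ have the column property is $\operatorname{sm}(P)$.

(c) The least $m$ for which all $A_i$ have both properties is $\operatorname{an}(P)$, and it is also $\operatorname{pol}(P)$.

**Theorem 2.** (a) If every two facets of $P$ meet, then

$$\operatorname{sm}(P)=\operatorname{an}(P)=\operatorname{pol}(P)=\operatorname{lin}(P),\qquad \operatorname{fc}(P)=\operatorname{rc}(P).$$

(b) For every $P$,

$$\operatorname{fc}(P)\le \operatorname{rc}(P)\le 2\operatorname{fc}(P)\,[\operatorname{fc}(P)+1].$$

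(c) If the $t$ facets of $P$ can be divided into $\chi$ families of pairwise disjoint facets, then $\operatorname{pol}(P)\le2\chi\lceil\log_2t\rceil$.

**Corollary.** For even $n\ge6$,

$$\operatorname{sm}(P_n)=\operatorname{an}(P_n)=\operatorname{lin}(P_n)=2^{\Omega(n)},\qquad \operatorname{fc}(P_n)=O(n^4).$$

Every analytic convex formulation of the traveling salesman polytope on $n$ cities has $2^{\Omega(n)}$ constraints. So does every faithfully convex formulation of the cut polytope on $n$ nodes.

No constraint qualification is assumed in the analytic and faithfully convex cases. For functions that are merely differentiable one is needed, since the single constraint $\operatorname{dist}(x,P)^2\le0$ describes $P$. The hypothesis of Theorem 2(a) cannot be dropped either. By part (c), every $t$-gon has a formulation by at most $6\lceil\log_2t\rceil$ convex polynomials, whereas some $t$-gons need at least $\sqrt{2t}$ linear constraints (Ref. 12).

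The upper bounds concern only the number of constraints. Their constructions use one variable for each vertex and give no control of the degree, so they do not provide efficient algorithms. The lower bounds hold however complicated the functions are. For polynomials and matchings, they also survive approximation.

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ be even, and let the functions in (1) be convex polynomials of degree at most $d$, where $d\ge1$ and $N$ are arbitrary. Suppose that $\pi$ is affine, that $\pi(Q)\supset P_n$, and that

$$s_U(x)\ge -c/d^4\qquad\text{for all } x\in\pi(Q)\text{ and all odd sets }U.$$

Then $m\ge2^{cn}$.

The tolerance must decrease with the degree. For even $d\ge n$, the single convex constraint $\sum_U[1-s_U(x)/n]^d\le2^n$ holds on $P_n$ and implies

$$s_U(x)\ge-n(2^{n/d}-1)\ge-n^2/d.$$

We do not claim that the exponent 4 is the best possible.

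The proofs begin with the division of the constraints used in Ref. 1. We write $Q_i=\{z\mid f_i(z)\le0\}$. A finite convex function that is constant on a line is constant on every parallel line (Ref. 13, Corollary 8.6.1). Thus a faithfully convex $f$ satisfies

$$f\text{ constant on }[a,b]\quad\Longrightarrow\quad f(z+\lambda(b-a))=f(z)\ \text{ for all }z,\lambda. \tag{4}$$

**Lemma 1.** A consistent system of faithfully convex constraints satisfies Slater's condition after restriction to the affine hull of $Q$ and deletion of the constraints that vanish identically there. If a convex system with $m\ge1$ satisfies Slater's condition, every affine function that is nonnegative on $Q$ is a sum $\ell_1+\dots+\ell_m$ of affine functions with $\ell_i\ge0$ on $Q_i$.

**Proof.** By (4), a constraint function that vanishes on $Q$ vanishes on its affine hull. Each of the others is negative at some point of $Q$, and all of them are negative at the average of these points.

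Under Slater's condition, the sets $Q_i$ have a common interior point. The support function of $Q$ is then the infimal convolution of the support functions of the $Q_i$, with the infimum attained (Ref. 13, Corollary 16.4.1). Hence a valid inequality $\langle a,z\rangle\le\beta$ for $Q$ is a sum of valid inequalities for the $Q_i$. ∎

The restriction preserves faithful convexity, analyticity, and bounds on the degree. In our applications some constraint always survives, because some nonconstant affine function on $Q$ is bounded below.

**Lemma 2.** Let $E$ be a finite subset of a Euclidean space. Suppose that numbers $c_r$ and vectors $g_r$, $r\in E$, satisfy

$$c_{r'}>c_r+\langle g_r,r'-r\rangle\qquad\text{for } r'\ne r. \tag{5}$$

Then some polynomial $h$, convex on the whole space, has $h(r)=c_r$ and $\nabla h(r)=g_r$ for all $r\in E$.

**Proof.** The data realized by convex polynomials form a convex set in a finite-dimensional space, and the data satisfying (5) form an open set. Such a convex set has the same interior as its closure. It is therefore enough to realize any data satisfying (5) approximately.

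Near each $r\in E$, the maximum of the affine functions $c_r+\langle g_r,u-r\rangle$ agrees with the one indexed by $r$. Convolution with a smooth, symmetric probability density of small support gives a smooth convex function with the prescribed data. Choose $\rho>0$ with $|r|\le\rho$ on $E$. Add a small positive multiple of $|u|^2$, and approximate in the $C^2$ norm on $|u|\le2\rho$. This yields a polynomial $p$ whose data are as close as desired and whose Hessian is positive definite on that ball.

Now add $w^j$, where $w=|u|^2/(2\rho^2)$. Its values and gradients on $E$ tend to zero as $j\to\infty$. Its Hessian is at least $j\rho^{-2}w^{j-1}I$. For large $j$, this dominates the Hessian of $p$ throughout the region $|u|\ge2\rho$, where $w\ge2$. Thus $p+w^j$ is convex everywhere. ∎

**Proof of Theorem 1.** Suppose first that a formulation of one of the stated kinds is given. We pass to a decomposition by duality, as in Refs. 2 and 8. By Lemma 1, we may assume Slater's condition and write

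$$s_F(\pi z)=\sum_i\ell_{iF}(z),\qquad \ell_{iF}\ge0\ \text{ on }Q_i.$$

For each vertex $v$, choose $z_v\in Q$ with $\pi z_v=v$. The matrices $A_i(v,F)=\ell_{iF}(z_v)$ are nonnegative and have sum $S$. If column $F$ of $A_i$ is nonzero, every zero of $\ell_{iF}$ in $Q_i$ is a boundary point of $Q_i$, and hence a zero of $f_i$.

Let $f_i$ be faithfully convex, and let rows $v,w$ vanish in a nonzero column. Then $f_i=0$ on $[z_v,z_w]$. By (4), $Q_i$ is invariant under translation by all multiples of $z_w-z_v$. Every affine function that is nonnegative on $Q_i$ therefore takes the same value at $z_v$ and $z_w$. This is the row property.

Let $f_i$ be differentiable, and let a nonzero column $F$ vanish in row $v$. Since $f_i$ takes negative values, the normal cone to $Q_i$ at $z_v$ is generated by $\nabla f_i(z_v)$ (Ref. 13, Corollary 23.7.1). Hence $\ell_{iF}(z)$ is a positive multiple of $\langle\nabla f_i(z_v),z_v-z\rangle$. This gives the column property. Analytic functions yield both properties.

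Conversely, let a decomposition be given, and discard any zero summands. Take variables $\lambda_v$, unrestricted in sign, with $\sum_v\lambda_v=1$, and put $\pi\lambda=\sum_v\lambda_vv$. Fix $i$, and let $J$ index the nonzero columns of $A_i$. In cases (b) and (c), keep in $J$ only one column from each class of proportional columns. Let $r_v\in R^J$ be row $v$ restricted to $J$. We shall find a convex function $h$ on $R^J$ such that

$$h(r_v)\le0\ \text{ for all }v,\qquad h(u)\le0\ \Longrightarrow\ u\ge0. \tag{6}$$

Put $f_i(\lambda)=h(\sum_v\lambda_vr_v)$. The first condition in (6) gives $\pi(Q)\supset P$. The second gives, for $\lambda\in Q$,

$$s_F(\pi\lambda)=\sum_i\sum_v\lambda_vA_i(v,F)\ge0.$$

Since $\pi\lambda$ lies in the affine hull of $P$, it follows that $\pi(Q)=P$.

In case (a), let $F\in J$. Some rows vanish in column $F$, because $F$ contains a vertex, and all such rows give the same point $r^F\in R^J$. For sufficiently small $\gamma>0$, the function

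$$h_0(u)=\max_{F\in J}\{\gamma|u-r^F|^2-u_F\}$$

satisfies (6). It is strictly convex, so on any line the resulting $f_i$ is either constant or strictly convex. Thus $f_i$ is faithfully convex.

In case (b), each $r_v$ has at most one zero coordinate. Choose $\gamma>0$ smaller than all positive coordinates of the $r_v$ and all coordinates of their average. The differentiable function

$$h(u)=\sum_{F\in J}\big(\max\{0,1-u_F/\gamma\}\big)^2-1$$

satisfies (6) and equals $-1$ at the average. Slater's condition therefore holds at the point where all $\lambda_v$ are equal.

In case (c), the function $h_0$ is available, and the column property makes the points $r^F$, $F\in J$, distinct. At $r^F$, the function $h_0$ has value zero and has the subgradient $-e_F$, where $e_F$ is the coordinate vector. Choose any subgradient at each of the other points $r_v$. By strict convexity, these values and subgradients satisfy (5). Lemma 2 supplies a convex polynomial $h$ with the same data. Then $h(r_v)\le0$ for all $v$, and $h(u)\ge-u_F$ for all $F\in J$, so (6) holds. ∎

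**Proof of Theorem 2.** (a) Any two facets share a vertex. In a nonnegative summand of $S$, any two columns therefore vanish in a common row.

A nonzero summand with the column property consequently has rank one. In the preceding construction, $J$ then has one element, and we may take $h(u)=-u$. Thus $\operatorname{lin}(P)\le\operatorname{sm}(P)$. Theorem 1 gives $\operatorname{sm}(P)\le\operatorname{an}(P)=\operatorname{pol}(P)\le\operatorname{lin}(P)$.

In a summand with the row property, the zero set of a nonzero column is a full class of equal rows. Two such sets are equal or disjoint, so here they all coincide. The positive entries of the summand thus form a rectangle, and $\operatorname{rc}(P)\le\operatorname{fc}(P)$. The reverse inequality is part of (b).

(b) Given a covering by rectangles, divide each positive entry of $S$ equally among the rectangles containing it. In each resulting matrix, a row that vanishes in a nonzero column is entirely zero. The row property holds, and so $\operatorname{fc}(P)\le\operatorname{rc}(P)$.

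Now take a decomposition into $m=\operatorname{fc}(P)$ matrices with the row property. Let $I_F$ be the nonempty set of indices $i$ for which column $F$ of $A_i$ is nonzero. For $i\in I_F$, all vertices of $F$ have the same row in $A_i$. If $I_F=I_{F'}$, it follows that $s_{F'}$ is constant on $F$, so the two facets are parallel. Hence $P$ has at most $2(2^m-1)$ facets.

Fix $i$, and label the distinct zero sets of the nonzero columns of $A_i$ by distinct nonzero words in $\{0,1\}^{m+1}$. Give each nonzero column the label of its zero set. Give each row the label of the zero set containing it, or the zero word if there is none. An entry in a nonzero column is positive exactly when its row and column labels differ. Specifying a position where they differ, and the bit of the row in that position, defines a rectangle. Thus $2(m+1)$ rectangles cover the positive entries of $A_i$.

(c) Put $b=\lceil\log_2t\rceil$, and fix one of the families. Assign to its facets distinct $b$-element subsets $I_F$ of $\{1,\dots,2b\}$. Choose $\gamma>0$ with $b\gamma$ smaller than every positive entry of $S$.

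Define $A_1,\dots,A_{2b}$ as follows. Set $A_i(v,F)=0$ unless $F$ belongs to the family, $i\in I_F$, and $v\notin F$. In that case, set $A_i(v,F)=\gamma$ if $v$ lies on a facet $F'$ of the family with $i\in I_{F'}$. Divide what remains of $S(v,F)$ equally among the other indices in $I_F$. There is at least one such index, because $v$ lies on at most one facet $F'$ of the family and $I_F\not\subset I_{F'}$.

A nonzero column $F$ of $A_i$ vanishes exactly at the vertices of $F$. At these vertices, every other nonzero column equals $\gamma$. Both properties follow. The matrices sum to $S$ on the columns of the family and to zero elsewhere. Repeating the construction for each family and applying Theorem 1(c) gives the bound. ∎

**Proof of the Corollary.** We use the following observation.

$(*)$ Given two odd subsets $U,W$ of a node set of even size, some perfect matching has exactly one edge leaving $U$ and exactly one edge leaving $W$.

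Indeed, $U$ and $W$ divide the nodes into four cells, of which exactly two are odd. These are either $U\cap W$ and the complement of $U\cup W$, or $U\setminus W$ and $W\setminus U$. Join the odd cells by one edge, and match all other nodes within their cells.

If $U$ is odd with $3\le|U|\le n-3$ and $e$ is an edge, choose an edge of $\delta(U)$ that differs from $e$ and shares an end with it. Matching the remaining nodes within $U$ and within its complement gives a vertex with $s_U=x_e=0$. Finally, any two edges are both avoided by one of three disjoint perfect matchings. Thus every two facets of $P_n$ meet, and Theorem 2(a) and Ref. 5 give the first assertion.

As observed in Ref. 2, $\operatorname{rc}(P_n)=O(n^4)$. One takes a rectangle for each inequality $x_e\ge0$, and for each pair of edges the rectangle formed by the matchings containing both and the odd sets that both leave. Theorem 2 gives the bound on $\operatorname{fc}(P_n)$.

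A face of the traveling salesman polytope on $n$ cities projects onto a perfect matching polytope on $\Omega(n)$ nodes (Refs. 2 and 5). Passing to a face adds only a linear equation, so neither operation increases $\operatorname{an}$. The assertion about cuts follows from Theorem 2(b) and Ref. 3. ∎

For Theorem 3 we need a quantitative form of the column property that does not depend on the dimension.

**Lemma 3.** Let $f$ be a convex polynomial of degree at most $d$, where $d\ge1$. Let $\ell,\ell'$ be affine functions that are nonnegative on $\{f\le0\}$, and let $z_0,z_1,z_2$ lie in that set. Suppose that $\ell$ and $\ell'$ are at most $\sigma$ at these three points and at most $\eta\le\sigma$ at $z_0$. Then

$$|\ell(z_1)\ell'(z_2)-\ell(z_2)\ell'(z_1)|\le45d^2\sigma\sqrt{\sigma\eta}. \tag{7}$$

**Proof.** For $x\in R^2$, put $z(x)=z_0+x_1(z_1-z_0)+x_2(z_2-z_0)$ and $\varphi(x)=-f(z(x))$. Let $a,a'$ be the gradients of $\ell(z(x))$ and $\ell'(z(x))$. Their norms are at most $\sqrt2\,\sigma$.

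The concave polynomial $\varphi$ is nonnegative on the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. If it vanishes there, it vanishes identically. Then $a=a'=0$, and (7) is immediate. Otherwise, scale $f$ so that the maximum of $\varphi$ on the triangle is 1. With $g=\nabla\varphi(0)$, concavity gives $\varphi(0)+|g|\ge1$.

Markov's inequality states that $\max|p'|\le4d^2\max|p|$ on $[0,1/2]$ for polynomials of degree at most $d$. Applying it repeatedly on the square $[0,1/2]^2$, we bound every partial derivative of $\varphi$ of order $j$ at the origin by $(4d^2)^j$. Since $e^y-1-y\le y^2$ on $[0,1]$, Taylor's formula yields

$$\varphi(x)\ge\varphi(0)+\langle g,x\rangle-36d^4|x|^2\qquad\text{for }|x|\le1/(6d^2). \tag{8}$$

Write $g=|g|\nu$ with $|\nu|=1$, and put $\rho=1/(72d^4)$. On the disk with center $\rho\nu$ and radius $\rho$, inequality (8) applies, and $36d^4|x|^2\le\langle\nu,x\rangle\le1$. Therefore, on this disk,

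$$\varphi(x)\ge[\varphi(0)+|g|]\langle\nu,x\rangle-36d^4|x|^2\ge0.$$

It follows that $\ell(z(x))\ge0$ on the disk, so $|a|-\langle a,\nu\rangle\le\eta/\rho$. The component of $a$ orthogonal to $\nu$ thus has length at most

$$\sqrt{2|a|\eta/\rho}\le15d^2\sqrt{\sigma\eta}.$$

The same holds for $a'$. Hence $|\det(a,a')|\le43d^2\sigma\sqrt{\sigma\eta}$. The determinant in (7) differs from $\det(a,a')$ by

$$\ell(z_0)(a_2'-a_1')+\ell'(z_0)(a_1-a_2),$$

which has absolute value at most $2\sigma\eta$. This proves (7). ∎

We also use a standard entropy estimate, a form of which appears in Ref. 5.

**Lemma 4.** Let $\psi$ be a function with values in $[0,n]$ on a product of finite sets, each having at most $\Lambda$ elements. Suppose that its mean under the uniform distribution is at least $\tau>0$. Call a coordinate *biased* if two conditional means of $\psi$, given values of that coordinate, differ by a factor greater than 2. Then at most $5\Lambda^2\ln(n/\tau)$ coordinates are biased.

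**Proof.** The probability distribution proportional to $\psi$ has relative entropy at most $\ln(n/\tau)$ with respect to the uniform distribution. This relative entropy is at least the sum of those of its marginals. At a biased coordinate, some marginal probability differs from the uniform one by more than $1/(3\Lambda)$. By Pinsker's inequality, that marginal has relative entropy at least $2/(9\Lambda^2)$. ∎

The next proof follows Rothvoss (Ref. 5) in its random partition and its counting of triples of edges. His argument treats summands of rank one, whereas ours may have any rank. The additional step is to show, by Lemma 3, that their averages within each partition are close to rank one, with a total error independent of $m$ and $N$.

**Proof of Theorem 3.** Put $\varepsilon=c/d^4$, where $c\le1$ will be chosen below. By Lemma 1, we may assume Slater's condition and write

$$s_U(\pi z)+\varepsilon=\sum_{i=1}^m\ell_{iU}(z),\qquad \ell_{iU}\ge0\ \text{ on }Q_i.$$

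For each perfect matching $M$, choose a point $z_M\in Q$ that $\pi$ maps to its incidence vector. All the numbers $\ell_{iU}(z_M)$ lie in $[0,n]$.

Put $k=401$, $h=k-3$, and $r=\lfloor(n-2k)/(3h)\rfloor$. Set aside $n-2k-3hr$ nodes. These will always be matched among themselves in a fixed way and will never belong to $U$. Choose uniformly an ordered partition of the other nodes,

$$T=(X_1,\dots,X_r,\ C,\ D,\ Y_1,\dots,Y_r),\qquad |X_j|=h,\quad |C|=|D|=k,\quad |Y_j|=2h.$$

Fix $T$ for the moment. Let $G$ be a perfect matching of $C\cup D$, and let $W$ be an odd subset of $C$. Extend $G$ to $M$ by independent, uniform perfect matchings inside all the $X_j$ and $Y_j$. Independently, extend $W$ to $U$ by adding the union of a uniformly chosen subfamily of the $X_j$. Let $p_i(G,W)$ be the mean of $\ell_{iU}(z_M)$. Then

$$\sum_ip_i(G,W)=|G\cap\delta(W)|-1+\varepsilon. \tag{9}$$

By independence, $p_i(G,W)$ is the value of the mean of the functions $\ell_{iU}$ at the mean of the points $z_M$. The former depends only on $W$ and is nonnegative on $Q_i$. The latter depends only on $G$ and lies in $Q_i$.

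Call $(G,W)$ *tight* if $|G\cap\delta(W)|=1$. Let $\sigma_i$ be the largest entry of the matrix $p_i$, attained at $(G_0,W_0)$, and let $\eta_i$ be its largest tight entry. Define

$$q_i(G,W)=p_i(G,W_0)\,p_i(G_0,W)/\sigma_i,$$

with $q_i=0$ if $\sigma_i=0$. This matrix has the form $\alpha_i(G)\beta_i(W)$ with nonnegative factors. By $(*)$, any two columns are tight in a common row. Lemma 3, with that row supplying $z_0$, gives

$$|p_i(G,W)-q_i(G,W)|\le e_i,\qquad e_i=45d^2\sqrt{\sigma_i\eta_i}\ \ge\eta_i. \tag{10}$$

Let $L$ be the number of pairs $(G,W)$, an absolute constant. By (9), $\sum_i\sigma_i\le Lk$ and $\sum_i\eta_i\le L\varepsilon$. The Cauchy–Schwarz inequality shows that, if $c$ is small enough, then for every $T$,

$$\sum_ie_i\le45L\sqrt{kc}\le1/200. \tag{11}$$

Now choose uniformly a matching $H$ of three edges between $C$ and $D$, and let $W_H$ be the set of its ends in $C$. Let $C'$ and $D'$ be the parts of $C$ and $D$ that it does not cover. We define three averages, which depend on $T$ and $H$.

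Let $u_i$ and $u_i'$ be the means of $p_i(G,W_H)$ and $p_i(G,C)$, respectively, over those $G\supset H$ that match $C'$ and $D'$ internally. Let $w_i$ be the mean of $p_i(G,W_H)$ over all $G\supset H$. In each case exactly three edges leave the set concerned, so

$$\sum_iu_i=\sum_iu_i'=\sum_iw_i=2+\varepsilon. \tag{12}$$

Call $H$ *good* for $(i,T)$ if the following conditions hold:

(i) $u_i$ and $u_i'$ are within a factor of 2 of each other;

(ii) the numbers $p_i(G,W_H)$, $G\supset H$, are within a factor of 2 of each other;

(iii) $u_i>100e_i$.

We first bound the contribution of good triples. If $H$ is good, all the numbers in (i) and (ii) are at least $u_i/2>50e_i$. By (10), replacing $p_i$ with $q_i$ changes each of them by at most 2 percent. Hence the numbers $\alpha_i(G)$, $G\supset H$, are within a factor of 3 of each other, as are $\beta_i(W_H)$ and $\beta_i(C)$. Moreover,

$$q_i(G,W_H)\ge u_i/3,\qquad q_i(G,C)\ge u_i/9\qquad\text{for all }G\supset H. \tag{13}$$

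Fix a matching $G$ of $k$ edges between $C$ and $D$. We claim that any two triples $H,H^*\subset G$ that are good for $(i,T)$ share at least two edges. Otherwise, two nodes of $W_H$ are not covered by $H^*$. Join them by an edge, and extend this edge and $H^*$ to a perfect matching $G^*$ of $C\cup D$. The pair $(G^*,W_H)$ is tight, so (10) gives $q_i(G^*,W_H)\le2e_i$. But $G$ and $G^*$ both contain the good triple $H^*$. Thus, with $u_i$ evaluated at $H$,

$$q_i(G^*,W_H)\ge q_i(G,W_H)/3\ge u_i/9>2e_i,$$

a contradiction. Consequently, $G$ contains at most $1+3(k-3)\le3k$ good triples.

A uniform $H$ can be obtained by choosing such a $G$ uniformly and then choosing three of its edges uniformly. By (9)–(11), $\sum_iq_i(G,C)\le k+1$. Writing $\mathbb E$ for the mean over $T$ and $H$, we obtain from (13)

$$\sum_i\mathbb E\big[u_i\mathbf 1_{\{H\text{ good for }(i,T)\}}\big]\le 9\cdot3k\,(k+1)\Big/\binom k3<\frac12.$$

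By (11), the cases in which (iii) fails contribute at most $1/2$ as well. It follows from (12) that

$$\sum_i\mathbb E\big[u_i\mathbf 1_{\{\text{(i) or (ii) fails}\}}\big]\ge1. \tag{14}$$

It remains to show that (14) forces $m$ to be large. Let $\Lambda$ be the number of perfect matchings on $2h$ nodes, another absolute constant. Put

$$\tau=1/(4\Lambda m),\qquad \theta=5\Lambda^2\ln(n/\tau)/(r+1).$$

For (i), condition on $H$, $W_H$, $D'$, the sets $Y_j$, and the unordered family $\{C',X_1,\dots,X_r\}$. Each member of the family is equally likely to be $C'$. Let $M$ extend $H$ by independent, uniform matchings inside each member, inside $D'$, and inside each $Y_j$. On $\{0,1\}^{r+1}$, define $\psi$ to be the mean of $\ell_{iU}(z_M)$, where $U$ is the union of $W_H$ and the selected members. This function does not depend on which member is $C'$.

The two conditional means of $\psi$ at the coordinate $C'$ are $u_i$ and $u_i'$. Its overall mean is $\mu_i=(u_i+u_i')/2$, and $u_i\le2\mu_i\le\Lambda\mu_i$. If $\mu_i\ge\tau$, Lemma 4 shows that (i) fails with conditional probability at most $\theta$. If $\mu_i<\tau$, then $u_i\le\Lambda\tau$. Therefore,

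$$\mathbb E\big[u_i\mathbf 1_{\{\text{(i) fails}\}}\big]\le\Lambda(\theta\,\mathbb E\mu_i+\tau). \tag{15}$$

For (ii), condition instead on $H$, $W_H$, the sets $X_j$, and the unordered family $\{C'\cup D',Y_1,\dots,Y_r\}$. Each member is equally likely to be $C'\cup D'$. Given a perfect matching of each member, let $M$ consist of these matchings, $H$, and independent, uniform matchings inside the $X_j$. Let $U$ be the union of $W_H$ and an independent, uniform subfamily of the $X_j$, and define $\psi$ to be the mean of $\ell_{iU}(z_M)$. Again, $\psi$ does not depend on which member is distinguished.

Its overall mean is $w_i$, and its conditional means at the coordinate $C'\cup D'$ are the $\Lambda$ numbers in (ii). Each of these is at most $\Lambda w_i$, so $u_i\le\Lambda w_i$. As before, Lemma 4 gives

$$\mathbb E\big[u_i\mathbf 1_{\{\text{(ii) fails}\}}\big]\le\Lambda(\theta\,\mathbb Ew_i+\tau). \tag{16}$$

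Sum (15) and (16) over $i$. By (12) and (14),

$$1\le2\Lambda(3\theta+m\tau)=6\Lambda\theta+\tfrac12.$$

Hence

$$\ln(4\Lambda mn)\ge(r+1)/(60\Lambda^3).$$

Since $r$ grows linearly with $n$, this gives $m\ge2^{cn}$ for all sufficiently large $n$, after decreasing $c$ if necessary. ∎
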